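# Binary Prototypes at Small Margin: The Optimal Code Length and Its Price in Prototypes

Claude

*Autonomous unpublished manuscript*

## Abstract

Binary Neighbor Compression classifies a point by hashing it with $r$ hyperplanes and finding the nearest of $m$ binary prototypes. We ask how small $r$ can be when both the hyperplanes and the prototypes are learned. Suppose that $M$ real centers classify the data with margin $\mu$, measured relative to their diameter, and that error $\varepsilon$ is allowed. We work in the limit where $\mu,\varepsilon\to0$ and $M$ grows faster than every power of $\ln(1/\varepsilon)/\mu$. The worst-case code length, over all dimensions and distributions, is then asymptotic to $\pi\ln(M/\varepsilon)/\mu^2$ if $\varepsilon\le1/M$, and to $\frac{\pi}{2}(\sqrt{\ln M}+\sqrt{\ln(1/\varepsilon)})^2/\mu^2$ otherwise. Random hyperplanes come within any fixed factor $1+\eta$ of this length, using a number of prototypes polynomial in $M/\varepsilon$. The extra prototypes cannot be avoided. When $\varepsilon=M^{-o(1)}$, there is an $M$-class distribution on which coming within a factor $1+c_0$ requires more than $M^{1+c_0}$ prototypes, however the hash is trained. Here $c_0>0$ is an absolute constant.

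## 1 Introduction

A nearest neighbor classifier can be made cheaper by storing fewer points or by storing fewer bits per point. Binary Neighbor Compression (BNC), due to Zhong, Guo, Kumar, Yan, Simcha and Dhillon [18], does both. It starts from a random hyperplane hash [6] and the hashed cluster centers, and then trains the hash and the prototypes together.

Proposition 1 of [18] states that the initialization fits $N$ points with probability $1-\delta$, provided that $M$ centers separate them with margin $\mu$ and that $r\ge8\log(2MN/\delta)/\mu^2$. In their experiments, training improves considerably on the initialization. This raises two questions. How much shorter can training make the code in the worst case? Can the shortest code be combined with a small set of prototypes?

Lower bounds for binary embeddings do not settle these questions. Yi, Caramanis and Price [17] show that preserving all distances among $N$ points to accuracy $\mu$ takes $\Omega(\ln N/(\mu^2\ln(1/\mu)))$ bits for a data-dependent Hamming embedding. Alon and Klartag [1] determine the size of inner product sketches up to constants. A classifier has to preserve only the label, and a comparison of training with initialization depends on the constants.

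The closest work is that of Papageorgiou, Nomula, Ganesh, Jaggi and Parag [11]. For noisy Gaussian classes, they derive error exponents for orthogonal and random hyperplanes, and they find that Hamming decoding is worse than likelihood decoding. Their lower bound for optimized hyperplanes concerns noiseless data. The benefit of keeping one side of a comparison real-valued is also known [9], as is the benefit of using different codes on the two sides [10].

In the small-margin, many-center limit of Assumption 1 below, we prove the following.

1. We determine the worst-case code length $r_0$, including its leading constant (Theorem 1). The lower bound holds for every linear hash and every decoder. The upper bound holds for every distribution with the given margin and uses only Hamming search.
2. For errors $\varepsilon=M^{-o(1)}$, we exhibit $M$-class data on which approaching $r_0$ requires polynomially more binary prototypes than there are real centers (Theorem 2). The two kinds of compression therefore cannot both be optimal.
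3. With $N^{o(1)}$ centers and prototypes, no training method can replace the constant $8$ above by a constant below $\pi$ (Corollary 1).

Several ingredients have precedents. The two branches of $r_0$ are those of the reliability function of a very noisy channel [7]. Signals in Gaussian noise are standard hard instances for sketching [14]. Our Lemma 4 says that each hyperplane explains at most $2/\pi$ of the variance of a standard Gaussian vector. Kipnis and Duchi [8] prove the corresponding bound for bits computed from independent samples, and Shevchenko, Kögler, Hassani and Mondelli [15] prove it for linear decoders. We need it for correlated bits and arbitrary decoders, with a remainder term.

Section 2 formulates the problem and Section 3 gives the construction. Section 4 states the theorems and the lemmas behind them, and Section 5 compares the bounds. All proofs are in the appendix.

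## 2 Binary Neighbor Compression with a Margin

A *BNC classifier* consists of a matrix $W\in\mathbb R^{r\times d}$ with unit rows and an ordered list of $m$ labelled prototypes in $\{-1,1\}^r$. On input $x$, it returns the label of the first prototype $b$ that maximizes $\langle b,\operatorname{sign}(Wx)\rangle$. This is a nearest prototype in Hamming distance. Multiplying a row of $W$ by a positive number changes nothing.

Consider at most $M$ labelled centers in $\mathbb R^d$, with diameter $D>0$. A labelled unit vector $x$ has *margin* $\mu$ if some center $c$ with the same label satisfies

$$\langle x,c-c'\rangle\ge\mu D\quad\text{for every center }c'\text{ with a different label.}\tag{1}$$

The left side is the real-valued analogue of the BNC score. For two centers, (1) is the usual geometric margin. The separation condition in [18] is

$$\|x-c'\|-\|x-c\|>\mu.\tag{2}$$

Our upper bounds assume (1). The distributions in our lower bounds have unit centers and satisfy both (1) and (2).

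Let $r^*(M,\varepsilon,\mu)$ be the least $r$ such that every distribution on points of margin $\mu$ admits an $r$-bit BNC classifier with error at most $\varepsilon$. The dimension, the number of labels and the number of prototypes are unrestricted. Put

$$A=\ln M,\qquad L=\ln(1/\varepsilon),\qquad\Lambda=A+L,$$

$$F=\begin{cases}(\sqrt A+\sqrt L)^2,&L\le A,\\ 2(A+L),&L\ge A,\end{cases}\qquad r_0=\frac{\pi F}{2\mu^2}.$$

Note that $\Lambda\le F\le2\Lambda$.

**Assumption 1.** *The parameters run through a sequence along which $\mu\to0$, $\varepsilon\to0$ and $\ln(L/\mu)=o(A)$.*

All statements made under this assumption hold sufficiently far along the sequence. The assumption implies $(\Lambda/\mu)^{O(1)}=M^{o(1)}$.

**Remark:** Some lower bound on $M$ is necessary. The $\binom M2$ hyperplanes with normals $c-c'$, with one prototype per cell, always give zero error.

## 3 Algorithm

### 3.1 Initialization

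We first record what the initialization of [18] achieves on the centers that appear in our lower bounds.

**Proposition 1.** *Fix $\eta>0$ and let Assumption 1 hold. Suppose that the centers are unit vectors whose pairwise inner products are uniformly $o(1)$. Take a standard Gaussian $W$ with $r=\lceil(\pi/2+\eta)r_0\rceil$ rows, and the prototypes $\operatorname{sign}(Wc_j)$. Then each point of margin $\mu$ is misclassified with probability at most $\varepsilon$.*

### 3.2 Dithered prototypes

The factor $\pi/2$ is lost when the magnitudes of the entries of $Wc_j$ are discarded. We recover them by storing many noisy binarizations of each center. Their mean $\beta_j$ is nearly proportional to the projected center. For a query code $s$, the best of them scores about $\langle\beta_j,s\rangle$ plus an offset that depends on how many are stored. We choose these numbers so that all centers have the same offset.

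**Algorithm 1: Dithered binary prototypes**

*Input:* labelled centers $c_j$, a length $r$, a target error $\varepsilon$, and constants $\lambda\in(0,1/2]$ and $H\ge3$.

1. Let $c_*$ be the center of the smallest ball containing the $c_j$. Set $u_j=\sqrt2(c_j-c_*)/D$.
2. Draw $W$ with independent standard Gaussian entries.
3. With $\zeta\sim\mathcal N(0,I_r)$, define the random code
$$b=\operatorname{sign}\Big(\lambda Wu_j+\sqrt{1-\lambda^2\|u_j\|^2}\,\zeta\Big).$$
Let $\beta_j=\mathbb E[b\mid W]$ and $\sigma_j^2=\max\{r-\|\beta_j\|^2,r/2\}$.
4. Store a list $B_j$ of $n_j=\lceil\exp(H^2\Lambda r/(2\sigma_j^2))\rceil$ such codes, each with a fresh $\zeta$ and with the label of $c_j$.

The algorithm stores at most $(M/\varepsilon)^{H^2+2}$ prototypes.

## 4 Optimality Analysis

**Theorem 1.** *Under Assumption 1, $r^*(M,\varepsilon,\mu)=(1+o(1))r_0$. More precisely, fix $\eta\in(0,1)$.*

*(a) There are $\lambda,H$ depending only on $\eta$ such that Algorithm 1, with $r=\lceil(1+\eta)r_0\rceil$, misclassifies each point of margin $\mu$ with probability at most $\varepsilon$.*

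*(b) There is a two-label distribution satisfying (1) and (2), with at most $M$ centers, on which every function of $\operatorname{sign}(Wx)$ has error greater than $\varepsilon$ whenever $W$ has at most $(1-\eta)r_0$ rows.*

**Theorem 2.** *There is an absolute constant $c_0>0$ with the following property. Let Assumption 1 hold with $L=o(A)$. Then there is a distribution satisfying (1) and (2), with $M$ labels and one center per label, on which every BNC classifier with*

$$r\le(1+c_0)r_0\qquad\text{and}\qquad m\le M^{1+c_0}$$

*has error at least $c_0$.*

**Remark:** In both lower bounds the classifier may depend arbitrarily on the distribution. On the distribution of Theorem 2, a classifier with the same budget of bits and $M^{O(1)}$ prototypes has vanishing error, by Theorem 1(a).

**Corollary 1.** *Let $N\to\infty$ and $\mu\to0$, with $M,m\le N^{o(1)}$ and $\ln(\mu^{-1}\ln N)=o(\ln M)$. Fix $\eta>0$. For large $N$ there is a two-label dataset of $N$ points, satisfying (1) and (2) with at most $M$ centers, on which zero training error with at most $m$ prototypes requires $r>(\pi-\eta)\ln N/\mu^2$.*

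**Proof Sketch.** For Theorem 1(a), we show that the real-valued scores $\langle\beta_j,s\rangle$ classify correctly and that the prototypes reproduce them.

The lower bounds use a Gaussian mixture with random means. The cells of a linear hash are convex, and this limits the information carried by each bit. We convert that limit into an error bound for a fixed hash. Independence of the means then lets us treat all hashes at once.

For Theorem 2, a nearly optimal hash must have nearly unpredictable bits. In that case, one small decision region can serve at most an $8^{-r}$ fraction of the possible means. If a class has few prototypes, one of them already wins on such a region. Its $r$ bits are too few to select a suitable region.

We now state the lemmas. Assumption 1 is in force and $r=\Theta(r_0)$. The first two lemmas give the upper bounds.

**Lemma 1** (Fluctuation of the scores)**.** *Fix $\omega>0$. Let $(Y_0,\dots,Y_n)$, with $n\le M$, be a sum of $r$ independent centered vectors with entries in $[-2,2]$. Suppose that $\operatorname{Var}Y_j\le\omega r$ and $\operatorname{Var}(Y_j-Y_0)\le2\omega r$ for all $j$. With probability at least $1-\varepsilon/2$,*

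$$\max_j(Y_j-Y_0)\le(1+o(1))\sqrt{2\omega rF}.$$

**Lemma 2** (Best dithered prototype)**.** *Fix $s\in\{-1,1\}^r$ and a $W$ for which all $\|\beta_j\|^2\le r/2$. With probability $1-o(\varepsilon)$, for all $j$,*

$$\Big|\max_{b\in B_j}\langle b,s\rangle-\langle\beta_j,s\rangle-H\sqrt{r\Lambda}\Big|\le\frac4H\sqrt{r\Lambda}.$$

For the lower bounds, set

$$\tau=\sqrt2\,\mu(1+\sqrt\mu),\qquad d=\lceil\Lambda/\mu^4\rceil,\qquad\text{so that}\quad\frac{\tau^2r_0}{\pi}=(1+o(1))F.\tag{3}$$

Draw independent $z_1,\dots,z_n\sim\mathcal N(0,I_d)$, where $2\le n\le M$, and let $c_j=z_j/\|z_j\|$. The *mixture* picks $j$ uniformly, sets $X=\tau z_j+g$ with $g\sim\mathcal N(0,I_d)$, and outputs $x=X/\|X\|$ with the label of $c_j$.

**Lemma 3** (Reduction)**.** *There is a fixed set $\mathcal W$ of $r\times d$ matrices with unit rows, with $\ln|\mathcal W|\le M^{o(1)}$, such that the following hold with probability $1-o(1)$ over the $z_j$.*

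*(i) Distinct centers have inner products $O(\mu^2)$. With probability at least $1-\varepsilon$ under the mixture, (1) and (2) hold for $c=c_j$ and every other center $c'$.*

*(ii) For every $W$ there is $W'\in\mathcal W$ with $\mathbb P[\operatorname{sign}(WX)\ne\operatorname{sign}(W'X)]\le\varepsilon$.*

Our hard distribution is the mixture conditioned on the event in (i). An error bound for the mixture and all $W\in\mathcal W$ therefore transfers to the hard distribution and all $W$, with a loss of at most $2\varepsilon$.

For a fixed $W$, we project onto an $r$-dimensional subspace containing its rows and work in $\mathbb R^r$, with standard Gaussian measure $\gamma$. A *cell* is a set of positive measure of the form $\{y:\operatorname{sign}(Wy)=s\}$. Each cell is convex and invariant under positive scaling. For $y\sim\gamma$ and $s=\operatorname{sign}(Wy)$, define

$$\bar y_C=\mathbb E[y\mid y\in C],\qquad V=\sum_C\gamma(C)\|\bar y_C\|^2,\qquad\chi_k=\mathbb E[s_k\mid s_1,\dots,s_{k-1}].$$

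Let $\ell_C(v)=\ln[\gamma(C-v)/\gamma(C)]$. In the *planted law* of $(z,C)$, the vector $z$ has law $\gamma$ and $C$ is the cell of $\tau z+g$. Thus $\mathbb P[C\mid z]=\gamma(C)e^{\ell_C(\tau z)}$.

**Lemma 4** (Variance explained by hyperplanes)**.** *For every $W$,*

$$V\le\frac{2r}\pi-\frac1\pi\sum_{k=1}^r\mathbb E\chi_k^2.$$

**Lemma 5** (Likelihood of a cell)**.** *Let $R_C(v)=\ell_C(v)-\langle\bar y_C,v\rangle$. The following hold uniformly in $W$.*

*(i) $\|\nabla R_C(v)\|\le\|v\|$.*

*(ii) $\sum_C\gamma(C)\,\mathbb E_{z\sim\gamma}\big|R_C(\tau z)+\tau^2\|\bar y_C\|^2/2\big|=o(\Lambda)$.*

*(iii) Under the planted law, $\mathbb P[\ell_C(\tau z)>t]\le(\tau^2V/2+o(\Lambda))/t$ for all $t>0$.*

**Lemma 6** (Error of a fixed hash)**.** *Fix $\eta\in(0,1)$. Let $r=\lfloor(1-\eta)r_0\rfloor$ and $K=M^{1-o(1)}$. Consider the mixture with $K$ means in each of two labels. For each $W$, with probability at least $1/2$ over the means, every function of the hash has error at least $13\varepsilon$.*

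For the last lemma, fix $\delta=10^{-11}$, $p=\delta^5/5$ and $c_0=p/10$. We have not optimized these constants.

**Lemma 7** (A small region serves few means)**.** *Let $L=o(A)$ and $r=\lfloor(1+c_0)r_0\rfloor$. For each $W$ there is a set of pairs $(z,C)$, called good, that has planted probability at least $p$ and the following property. Say that a family $\mathcal D$ of cells serves $z$ if*

$$\mathbb P[C\in\mathcal D\text{ and }(z,C)\text{ is good}\mid z]\ge M^{-2c_0}.$$

*If the cells of $\mathcal D$ have total measure $\gamma(\mathcal D)\le M^{c_0-1}$, then the vectors served by $\mathcal D$ have Gaussian measure at most $8^{-r}$.*

## 5 Comparison of the Bounds

Table 1 collects the results under Assumption 1.

*Table 1: Prototypes, bits and error for data of margin $\mu$.*

| Prototypes | Bits | Error | Data |
|---|---|---|---|
| any number | $\le(1-\eta)r_0$ | $>\varepsilon$ | a two-label mixture |
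| $\le M^{1+c_0}$ | $\le(1+c_0)r_0$ | $\ge c_0$ | an $M$-label mixture, when $L=o(A)$ |
| $(M/\varepsilon)^{O_\eta(1)}$ | $\lceil(1+\eta)r_0\rceil$ | $\le\varepsilon$ | every distribution |
| $\le M$ | $\lceil(\pi/2+\eta)r_0\rceil$ | $\le\varepsilon$ | nearly orthogonal unit centers |

The last row applies to both mixtures. On the two-label mixture, no training method can improve on the length in Proposition 1 by more than a factor $\pi/2+o(1)$. The third row shows that this whole factor is available without training the hash, by adding prototypes.

## 6 Conclusion and Future Work

For small margins and many centers, we have determined the worst-case code length of BNC and shown that, for $\varepsilon=M^{-o(1)}$, approaching it takes polynomially many extra prototypes. The results are asymptotic and concern what the classifier can represent, since Algorithm 1 is given the centers.

Two questions remain open. We do not know whether $M$ prototypes require the full factor $\pi/2$ on the mixture, because Theorem 2 gives only $1+c_0$. We also do not know whether the exponent in the number of prototypes must diverge as $\eta\to0$.

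# Appendix

## A Proofs

Write $\Phi$ and $\varphi$ for the standard normal distribution function and density. Besides the Hoeffding and Azuma inequalities, we use the following classical facts.

**Fact 1** (Sheppard; Jung). Jointly Gaussian standard variables with correlation $t$ have sign correlation $\frac2\pi\arcsin t$. A Euclidean set of diameter $D$ lies in a ball of radius $D/\sqrt2$.

**Fact 2** (Bernstein [3]; Kolmogorov [16, Theorem 5.2.2]). Let $S$ be a sum of independent centered variables bounded in absolute value by $4$, with variance $\sigma^2$. Then $\mathbb P[S>\sigma\sqrt{2t}+3t]\le e^{-t}$. If $t/\sigma\to\infty$ and $t/\sigma^2\to0$, then $\ln\mathbb P[S>t]=-(1+o(1))t^2/(2\sigma^2)$.

**Fact 3** ([4, 5, 13]). Let $\nu$ be $\mathcal N(v,I)$ conditioned on a convex set of positive measure. Then $\operatorname{Var}_\nu f\le\mathbb E_\nu\|\nabla f\|^2$. The marginal of $\nu$ in any unit direction is the image of $\mathcal N(0,1)$ under a nondecreasing 1-Lipschitz map.

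**Fact 4** ([12]). For all real $t$, $(2\Phi(t)-1)^2\le1-e^{-2t^2/\pi}$.

**Fact 5** (Gaussian concentration [3]; Neyman–Pearson). A $\tau$-Lipschitz function of a standard Gaussian vector exceeds its median by more than $\tau t$ with probability at most $e^{-t^2/2}$. Every measurable $E$ satisfies $\gamma(E+v)\le\Phi(\Phi^{-1}(\gamma(E))+\|v\|)$.

In the lower bounds we may take $r$ to be its largest allowed value. Indeed, we can add rows to $W$ and give all prototypes the same bits in the new positions.

### A.1 Proof of Proposition 1

Fix $x$ and let $s=\operatorname{sign}(Wx)$. By Fact 1 and $\arcsin'\ge1$, the expected score $\langle\operatorname{sign}(Wc),s\rangle$ of the center in (1) exceeds that of each rival by at least $G=\frac2\pi\mu Dr$.

One coordinate contributes variance at most $1$ to a score. It contributes at most $2-\frac4\pi\arcsin\langle c,c'\rangle=2+o(1)$ to a difference of scores. So Lemma 1 applies to the centered scores with any fixed $\omega>1$. Since $D=\sqrt2+o(1)$,

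$$\frac{G^2}{2\omega rF}=\Big(\frac2\pi+o(1)\Big)\frac r{\omega r_0}.$$

For $\omega$ close to $1$, the limit exceeds $1$. The center $c$ then beats all rivals with probability at least $1-\varepsilon/2$. □

### A.2 Proof of Theorem 1

*(a)* By Fact 1, $\|u_j\|\le1$. Also $\|u_i-u_j\|^2\le2$. Fix $x$ and let $s=\operatorname{sign}(Wx)$. Applying Fact 1 with independent dithers gives, for each coordinate $k$ and all $i,j$,

$$\mathbb E[\beta_{jk}s_k]=\tfrac2\pi\arcsin(\lambda\langle u_j,x\rangle),\qquad\mathbb E[\beta_{ik}\beta_{jk}]=\tfrac2\pi\arcsin(\lambda^2\langle u_i,u_j\rangle).$$

Put $\omega=\frac2\pi\lambda^2(1+2\lambda^4)\le\frac14$. Since $|\arcsin t-t|\le|t|^3$, we have

$$\mathbb E\beta_{jk}^2\le\omega,\qquad\mathbb E(\beta_{ik}-\beta_{jk})^2\le2\omega.$$

Hence Lemma 1 applies to the centered scores $\langle\beta_j,s\rangle$. By Hoeffding's inequality, the hypothesis of Lemma 2 fails with probability at most $Me^{-r/8}=o(\varepsilon)$.

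By (1), the expected score of the correct center exceeds that of each rival by at least $G=\frac{2\sqrt2}\pi\lambda\mu r$. Moreover,

$$\frac{G^2}{2\omega rF}=\frac{r/r_0}{1+2\lambda^4}\ge\frac{1+\eta}{1+2\lambda^4}.$$

Choose $\lambda$ with $2\lambda^4<\eta$. Since $F\ge\Lambda$, a sufficiently large constant $H$ gives

$$G>(1+o(1))\sqrt{2\omega rF}+\frac8H\sqrt{r\Lambda}.$$

By Lemmas 1 and 2, outside an event of probability $\varepsilon/2+o(\varepsilon)$, a prototype of the correct center strictly beats every prototype of another label. This proves (a). Averaging over $x$ shows that some outcome of the algorithm has error at most $\varepsilon$.

*(b)* Let $T=\lceil16\ln|\mathcal W|\rceil$ and $K=\lfloor M/(2T)\rfloor=M^{1-o(1)}$. Use $n=2KT$ means, divided into $T$ blocks, each with $K$ means of either label.

Fix $W\in\mathcal W$. The blocks independently satisfy the conclusion of Lemma 6 with probability at least $1/2$. Fewer than $T/4$ of them do so with probability at most $e^{-T/8}\le|\mathcal W|^{-2}$.

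Thus, with probability $1-o(1)$, every function of every hash in $\mathcal W$ has error at least $13\varepsilon/4$ on the mixture. By Lemma 3, the error on the hard distribution is at least $13\varepsilon/4-2\varepsilon>\varepsilon$ for every $W$. □

### A.3 Proof of Theorem 2

Use $M$ means with distinct labels, and let $n_0=\lfloor pM/16\rfloor$. A *short list* is an ordered list of $n_0$ prototypes with distinct labels. Together with $W$, it partitions the cells into decision regions $\mathcal D_j$.

We claim that, with probability $1-o(1)$, the following hold for all $W\in\mathcal W$.

1. The average of $\mathbb P[\text{good}\mid z_j]$ over $j$ is at least $p/2$.
2. There is no short list for which $\mathcal D_j$ serves $z_j$ for every listed label $j$.

By Lemma 7 and Hoeffding's inequality, the first statement fails with probability at most $|\mathcal W|e^{-p^2M/2}=o(1)$.

For the second, fix $W$ and a short list. Its regions are disjoint, so at most $M^{1-c_0}\le n_0/3$ of them have measure above $M^{c_0-1}$. By Lemma 7 and the independence of the means, all listed means are served with probability at most $8^{-2rn_0/3}=4^{-rn_0}$. There are at most $(M2^r)^{n_0}\le3^{rn_0}$ short lists, because $A=o(r)$. Since $|\mathcal W|(3/4)^{rn_0}=o(1)$, the claim follows.

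Now suppose that a classifier with $W\in\mathcal W$ and at most $M^{1+c_0}$ prototypes has error at most $p/4$ on the mixture. By the first statement, the event that the pair is good and the answer is correct has probability at least $p/4$. It therefore has conditional probability at least $p/8$ for at least $pM/8$ labels.

At most $pM/16$ labels own more than $16M^{c_0}/p$ prototypes. So there are $n_0$ labels, each with a single prototype that wins on a good pair with conditional probability at least

$$\frac{p^2}{128}M^{-c_0}\ge M^{-2c_0}.$$

Keep these $n_0$ prototypes in their original order and delete the rest. Their regions can only grow, so they form a short list that contradicts the second statement.

By Lemma 3, every classifier allowed in the theorem has error at least $p/4-2\varepsilon\ge c_0$ on the hard distribution. □

### A.4 Proof of Corollary 1

Choose $\eta'\in(0,1)$ with $\pi(1-\eta')^2>\pi-\eta$, and put $\varepsilon=N^{-1+\eta'}$. Assumption 1 holds, and $(1-\eta')r_0>(\pi-\eta)\ln N/\mu^2$. Draw $N$ points from the distribution of Theorem 1(b), with $\eta'$ in place of $\eta$.

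By Sauer's lemma, classifiers with $r=\lfloor(1-\eta')r_0\rfloor$ bits and $m$ prototypes label any $2N$ points in at most

$$\Pi=(2N+1)^{rd}\,2^{(r+1)m}=\exp(N^{o(1)})$$

ways. All of these classifiers have error above $\varepsilon$. The double sampling bound [2] says that one of them fits the sample with probability at most $2\Pi\,2^{-\varepsilon N/2}$, which tends to zero. □

### A.5 Proof of Lemma 1

Let $\theta=\min\{1,\sqrt{L/A}\}$ and $h=\theta(1-\theta)$. Write $\operatorname{Var}Y_0=a^2\omega r$ with $0\le a\le1$. Then

$$\operatorname{Var}(Y_j-\theta Y_0)=\theta\operatorname{Var}(Y_j-Y_0)+(1-\theta)\operatorname{Var}Y_j-h\operatorname{Var}Y_0\le(1+\theta-ha^2)\omega r.$$

Apply Bernstein's inequality to $-Y_0$ with $t=L+\ln4$, and to each $Y_j-\theta Y_0$ with $t=\Lambda+\ln4$. With probability at least $1-\varepsilon/2$, for all $j$,

$$Y_j-Y_0\le(1+o(1))\sqrt{2\omega r}\Big[\sqrt{\Lambda(1+\theta-ha^2)}+(1-\theta)a\sqrt L\Big]+O(\Lambda).$$

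If $L\ge A$, the bracket equals $\sqrt{2\Lambda}=\sqrt F$. Otherwise $\Lambda=(1+\theta-h)A$, and the arithmetic–geometric mean inequality bounds the bracket by

$$\sqrt A\Big[1+\theta-\frac{h(1+a^2)}2+ha\Big]\le(1+\theta)\sqrt A=\sqrt F.$$

Finally, $\Lambda=o(\sqrt{rF})$. □

### A.6 Proof of Lemma 2

For $b\in B_j$, the variable $S=\langle b-\beta_j,s\rangle$ is a sum of independent centered terms bounded by $2$. Its variance is $\sigma_j^2\in[r/2,r]$. Let $t_\pm=(H\pm4/H)\sqrt{r\Lambda}$. Since $H\ge3$,

$$t_+^2\ge(H^2+8)r\Lambda,\qquad t_-^2\le(H^2-6)r\Lambda.$$

Kolmogorov's estimate and the choice of $n_j$ give

$$n_j\mathbb P[S>t_+]\le e^{-4\Lambda+o(\Lambda)},\qquad n_j\mathbb P[S>t_-]\ge e^{3\Lambda-o(\Lambda)}.$$

The maximum of $n_j$ independent copies of $S$ therefore lies outside $[t_-,t_+]$ with probability at most $e^{-3\Lambda}+\exp(-e^{2\Lambda})$. A union bound over $j$ finishes the proof. □

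### A.7 Proof of Lemma 3

*(i)* We have $\sqrt{d\Lambda}\le\mu^2d$. By the Gaussian and chi-square tail bounds, with probability $1-o(1)$,

$$\|z_j\|^2=d+O(\mu^2d),\qquad\langle z_i,z_j\rangle=O(\mu^2d)\quad(i\ne j).$$

Given such means, with probability at least $1-\varepsilon$ we also have $\|g\|^2=d+O(\mu^2d)$ and $\langle g,z_k\rangle=O(\mu^2d)$ for all $k$. Then

$$D=\sqrt2+O(\mu^2),\qquad\langle x,c_j\rangle=\tau+O(\mu^2),\qquad\langle x,c_k\rangle=O(\mu^2)\quad(k\ne j).$$

Since $\tau=\sqrt2(\mu+\mu^{3/2})$, this gives (1). It also gives (2), because

$$\|x-c_k\|-\|x-c_j\|=\frac{2\langle x,c_j-c_k\rangle}{\|x-c_k\|+\|x-c_j\|}\ge\frac\tau{\sqrt2}-O(\mu^2).$$

*(ii)* Let $\xi=(\varepsilon/(3r\sqrt d))^2$, and let $\mathcal W$ consist of the matrices whose rows lie in a minimal $\xi$-net of the sphere. Then $\ln|\mathcal W|\le rd\ln(3/\xi)\le(\Lambda/\mu)^{O(1)}$.

Replacing a row $w$ by its nearest net point changes its bit only if $|\langle w,X\rangle|\le\xi\|X\|$. We have $\mathbb E\|X\|\le2\sqrt d$, and the density of $\langle w,X\rangle$ is at most $1/2$. So this event has probability at most

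$$\mathbb P[\|X\|>\xi^{-1/2}]+\mathbb P[|\langle w,X\rangle|\le\sqrt\xi]\le(2\sqrt d+1)\sqrt\xi\le\varepsilon/r.$$

Sum over the rows. □

### A.8 Proof of Lemma 4

The vectors $\mathbb E[y\mid s_1,\dots,s_k]$ form a martingale that starts at zero. Hence $V$ is the sum of the expected squared norms of its increments.

Condition on $s_1,\dots,s_{k-1}$. This restricts $y$ to a convex set. Let $\alpha=(1+\chi_k)/2$ be the conditional probability that $s_k=1$. If $\alpha\in\{0,1\}$, the increment vanishes. Otherwise its conditional mean square is

$$\frac{\|\operatorname{Cov}(y,\mathbb 1[s_k=1])\|^2}{\alpha(1-\alpha)}.\tag{4}$$

Let $u$ be a unit vector. By Fact 3, $\langle u,y\rangle$ has the conditional law of $\psi(\xi)$, where $\xi\sim\mathcal N(0,1)$ and $\psi$ is nondecreasing and 1-Lipschitz. Choose $t$ with $\mathbb P[\xi>t]=\alpha$. Among events of probability $\alpha$, an upper tail has the largest covariance with $\langle u,y\rangle$. Since $\xi-\psi(\xi)$ is nondecreasing in $\xi$,

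$$\operatorname{Cov}(\langle u,y\rangle,\mathbb 1[s_k=1])\le\operatorname{Cov}(\psi(\xi),\mathbb 1[\xi>t])\le\operatorname{Cov}(\xi,\mathbb 1[\xi>t])=\varphi(t).$$

Fact 4 gives $e^{-t^2}\le(1-\chi_k^2)^{\pi/2}$. As $\pi/2-1>1/2$, the quantity (4) is at most

$$\frac2\pi\,\frac{e^{-t^2}}{1-\chi_k^2}\le\frac2\pi\sqrt{1-\chi_k^2}\le\frac{2-\chi_k^2}\pi.$$

Take expectations and sum over $k$. □

### A.9 Proof of Lemma 5

*(i)* We have

$$R_C(v)=\ln\mathbb E\big[e^{\langle v,y-\bar y_C\rangle}\mid y\in C\big]-\|v\|^2/2.$$

Thus $R_C(0)=0$, $\nabla R_C(0)=0$ and $\nabla^2R_C(v)=\Sigma_v-I$, where $\Sigma_v$ is the covariance of $\mathcal N(v,I)$ conditioned on $C$. Fact 3 gives $0\preceq\Sigma_v\preceq I$, which proves (i).

*(ii)* Let $U$ be a centered sample from that conditioned law. The fourth derivatives of $R_C$ at $v$ are the fourth cumulants of $U$, so

$$\Delta^2R_C(v)=\operatorname{Var}\|U\|^2-2\|\Sigma_v\|_F^2\in[-2r,4r].$$

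Here we used $\operatorname{Var}\|U\|^2\le4\mathbb E\|U\|^2\le4r$, again from Fact 3. The same moment bounds show that all derivatives of orders two to four are bounded.

Let $f(t)=\mathbb ER_C(\sqrt t\,z)$. The heat equation gives $f'(0)=(\operatorname{tr}\Sigma_0-r)/2$ and $|f''(t)|=\frac14|\mathbb E\Delta^2R_C(\sqrt t\,z)|\le r$. By (i) and the Gaussian Poincaré inequality, $\operatorname{Var}R_C(\tau z)\le\tau^4r$. Therefore

$$\mathbb E\big|R_C(\tau z)-\tau^2(\operatorname{tr}\Sigma_0-r)/2\big|\le\tau^2\sqrt r+\tau^4r/2.$$

Next, $\operatorname{tr}\Sigma_0+\|\bar y_C\|^2-r=\mathbb E[\|y\|^2-r\mid y\in C]$. Its absolute value averages to at most $\sqrt{2r}$ over the cells. So the sum in (ii) is at most $2\tau^2\sqrt r+\tau^4r$. This is $o(\Lambda)$, because $\tau\to0$ and $\tau^2r=O(\Lambda)$.

*(iii)* Under the planted law, $y=(\tau z+g)/\sqrt{1+\tau^2}$ has law $\gamma$ and lies in $C$. We can write

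$$z=\rho y+\sqrt{1-\rho^2}\,z',\qquad\rho=\tau/\sqrt{1+\tau^2},\tag{5}$$

with $z'\sim\gamma$ independent of $y$. Hence $\mathbb E\langle\bar y_C,\tau z\rangle=\tau\rho V\le\tau^2V$. By (i),

$$\mathbb E|R_C(\tau z)-R_C(\tau z')|\le\tau^2\,\mathbb E\big[\|z-z'\|(\|z\|+\|z'\|)\big]=O(\tau^3r)=o(\Lambda).$$

By (ii), $\mathbb ER_C(\tau z')=-\tau^2V/2+o(\Lambda)$. So $\mathbb E\ell_C(\tau z)\le\tau^2V/2+o(\Lambda)$.

The negative part of $\ell_C(\tau z)$ has mean at most $\mathbb Ee^{-\ell_C(\tau z)}=1$. Markov's inequality for the positive part proves (iii). □

### A.10 Proof of Lemma 6

For $Z=(z_1,\dots,z_{2K})$, the least error of a function of the hash is

$$\operatorname{err}(Z)=\sum_C\frac{\gamma(C)}{2K}\min\Big\{\sum_{j\le K}e^{\ell_C(\tau z_j)},\ \sum_{j>K}e^{\ell_C(\tau z_j)}\Big\}.$$

*Step 1: truncation.* For each cell choose $h_C>0$, and let $a_C=\mathbb E_{z\sim\gamma}\min\{e^{\ell_C(\tau z)},h_C\}$. Let $U,U'$ be the two sums above, with each term truncated at $h_C$. They are independent and identically distributed, with $\mathbb EU=Ka_C$ and $\mathbb EU^2\le K^2a_C^2+Ka_Ch_C$.

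Take $t=\mathbb EU^2/(2\mathbb EU)$. From $\min\{U,t\}\ge U-U^2/(4t)$ we get $\int_0^t\mathbb P[U>v]\,dv\ge\mathbb EU/2$. By Cauchy–Schwarz,

$$\mathbb E\min\{U,U'\}\ge\int_0^t\mathbb P[U>v]^2\,dv\ge\frac{(\mathbb EU)^3}{2\mathbb EU^2}.$$

Consequently,

$$\mathbb E\operatorname{err}(Z)\ge\frac18\sum_C\gamma(C)\min\Big\{a_C,\frac{Ka_C^2}{h_C}\Big\}.\tag{6}$$

*Step 2: the expected error.* We show that, eventually,

$$\mathbb E\operatorname{err}(Z)\ge2\varepsilon^{1-\eta^2/2}.\tag{7}$$

By passing to subsequences, it suffices to treat the cases $L=o(A)$ and $\Lambda=O(L)$. By (3), $\tau^2r/\pi=(1-\eta+o(1))F$.

Suppose first that $L=o(A)$, and take $h_C=K$. Scale invariance of the cells gives $\mathbb E_ze^{\ell_C(\tau z)}=1$, so $a_C\le1$. By Lemmas 4 and 5(iii),

$$\sum_C\gamma(C)a_C\ge\mathbb P_{\rm planted}[\ell_C(\tau z)\le\ln K]\ge\eta-o(1).$$

Jensen's inequality bounds (6) below by $\eta^2/9$, which implies (7).

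Now suppose that $\Lambda=O(L)$. Write $S=\tau\|\bar y_C\|$. By Lemmas 4 and 5(ii) and Markov's inequality, cells of total measure at least $\eta/3$ satisfy both

$$\|\bar y_C\|^2\le(1+\eta)\frac{2r}\pi\qquad\text{and}\qquad\mathbb E_z|R_C(\tau z)+S^2/2|=o(\Lambda).$$

Fix such a cell. Then $\alpha:=S^2/(2F)\le1-\eta^2+o(1)$. Write $\bar y_C=\|\bar y_C\|u$ with $\|u\|=1$. There is a set $E$ with $\gamma(E)\ge1/2$ on which

$$|\langle z,u\rangle|\le3,\qquad\|z\|\le3\sqrt r,\qquad|R_C(\tau z)+S^2/2|=o(\Lambda).$$

Let $0\le t=O(\sqrt\Lambda)$. Comparing densities gives $\gamma(E+tu)\ge\frac12e^{-t^2/2-3t}$. By Lemma 5(i), moving $z\in E$ to $z+tu$ changes $R_C(\tau z)$ by at most $\tau^2t(3\sqrt r+t)=o(\Lambda)$. So on $E+tu$,

$$\ell_C(\tau z)\ge St-S^2/2-o(\Lambda).$$

Take $\ln h_C$ to be this lower bound. Then $a_C\ge h_Ce^{-t^2/2-o(\Lambda)}$, and the minimum in (6) is at least

$$\exp\Big(-\frac{(S-t)^2}2-\Big(\frac{t^2}2-A\Big)_+-o(\Lambda)\Big).\tag{8}$$

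Let $t_0=\sqrt{2A}$ if $L\le A$, and $t_0=\sqrt\Lambda$ otherwise. In both cases,

$$\frac{(\sqrt{2F}-t_0)^2}2+\Big(\frac{t_0^2}2-A\Big)_+=L.$$

With $t=\sqrt\alpha\,t_0$, and since $\alpha\le1$, the quantity (8) is at least $e^{-\alpha L-o(L)}$. Hence (6) is at least $\varepsilon^{1-\eta^2+o(1)}$, which proves (7).

*Step 3: from the mean to the median.* Suppose that each $z_j$ moves by at most $a$. By Fact 5, the error $v$ of a fixed rule on any one component grows to at most $\Phi(\Phi^{-1}(v)+\tau a)$. This function of $v$ is increasing and concave. The same bound therefore holds after averaging over components and minimizing over rules. Thus $\Phi^{-1}(\operatorname{err}(Z))$ is $\tau$-Lipschitz in $Z$.

Let $f_0$ be its median, and define $t>0$ by $e^{-t^2/2}=\varepsilon^{1-\eta^2/2}$. By (7) and Fact 5,

$$2e^{-t^2/2}\le\Phi(f_0+\tau t)+e^{-t^2/2}.$$

Since $\Phi(-t)\le e^{-t^2/2}$, it follows that $f_0\ge-(1+\tau)t$. With probability at least $1/2$,

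$$\operatorname{err}(Z)\ge\Phi(-(1+\tau)t)=\varepsilon^{1-\eta^2/2+o(1)}\ge13\varepsilon.\qquad\square$$

### A.11 Proof of Lemma 7

Put $\kappa=\sqrt{2/\pi}$ and $\bar r=\kappa^2r$. By (3),

$$\tau^2\bar r/2=(1+c_0+o(1))A.\tag{9}$$

**Case 1: $\sum_k\mathbb E\chi_k^2>\delta^5r$.** Lemma 4 gives $V\le(1-\delta^5/2)\bar r$. Call a pair good if $\ell_C(\tau z)\le(1-\delta^5/8)A$. By Lemma 5(iii), this has planted probability at least

$$1-\frac{1-\delta^5/3}{1-\delta^5/8}\ge p.$$

For every $z$, the good cells of $\mathcal D$ have conditional probability at most $M^{1-\delta^5/8}M^{c_0-1}<M^{-2c_0}$. So no vector is served.

**Case 2: $\sum_k\mathbb E\chi_k^2\le\delta^5r$.** Let $q=s-\chi$. This vector is a function of the cell, and its entries are martingale differences under $\gamma$. Hence $\mathbb E[qq^T]\preceq I$. Given the past, each entry lies in an interval of length $2$, so Azuma's inequality gives

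$$\mathbb P_\gamma[\langle q,a\rangle\ge t]\le e^{-t^2/(2\|a\|^2)}\qquad(t>0).\tag{10}$$

Let $\Gamma=\mathbb E[qy^T]$. By Cauchy–Schwarz, $\|\Gamma\|_{\rm op}\le1$. The $k$-th row of $\Gamma$ is $\kappa w_k-\mathbb E[\chi_ky]$, and $\|\mathbb E[\chi_ky]\|^2\le\mathbb E\chi_k^2$. Thus

$$\|\Gamma-\kappa W\|_F^2\le\delta^5r.\tag{11}$$

*The good pairs.* Since $\langle s,Wy\rangle=\|Wy\|_1$,

$$\big|\langle q,\Gamma y\rangle-\|\Gamma y\|_1\big|\le|\langle\chi,\Gamma y\rangle|+2\|(\Gamma-\kappa W)y\|_1.$$

The right side has mean at most $3\delta^{5/2}r$. By (11), the mean of $\|\Gamma y\|_1$ is within $\delta^{5/2}r$ of $\kappa\mathbb E\|Wy\|_1=\bar r$. Its variance is at most $r$, because it is $\sqrt r$-Lipschitz. So

$$\mathbb E|\langle q,\Gamma y\rangle-\bar r|\le4\delta^{5/2}r+\sqrt r.$$

Now use (5). We have $\mathbb E\langle q,\Gamma z'\rangle^2\le r$ and $\sqrt r=o(\tau r)$. Hence, under the planted law,

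$$\mathbb E|\langle q,\Gamma z\rangle-\tau\bar r|\le(4\delta^{5/2}+o(1))\tau r.\tag{12}$$

Call a pair good if

$$\ell_C(\tau z)\le(1+\delta)A,\qquad\langle q,\Gamma z\rangle\ge(1-\delta)\tau\bar r,\qquad\|\Gamma z\|^2\le(1+\delta)\bar r.$$

The first condition holds with probability at least $\delta/2$, by (9) and Lemmas 4 and 5(iii). The second fails with probability at most $2\pi\delta^{3/2}+o(1)\le\delta/8$, by (12). The third fails with probability $o(1)$, since $\|\Gamma z\|^2$ has mean at most $(\kappa+\delta^{5/2})^2r$ and variance at most $2r$. So good pairs have probability at least $\delta/4\ge p$.

*Served vectors form few clusters.* Let $z$ be served, and let $\mathcal D_z$ consist of the cells of $\mathcal D$ that are good for $z$. The first condition gives

$$\gamma(\mathcal D_z)\ge M^{-2c_0}M^{-1-\delta}\ge M^{-1-2\delta}.$$

Call two served vectors $z,\tilde z$ *far* if $\|\Gamma(z-\tilde z)\|^2\ge44\delta\bar r$. For such a pair, let $a=\Gamma(z+\tilde z)/2$. The third condition and the parallelogram law give $\|a\|^2\le(1-10\delta)\bar r$. On $\mathcal D_z\cap\mathcal D_{\tilde z}$, the second condition gives $\langle q,a\rangle\ge(1-\delta)\tau\bar r$. By (9) and (10),

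$$\gamma(\mathcal D_z\cap\mathcal D_{\tilde z})\le\exp\Big(-\frac{(1-\delta)^2}{1-10\delta}A\Big)\le M^{-1-8\delta}.$$

If $\lceil M^{3\delta}\rceil$ served vectors were pairwise far, inclusion–exclusion would give

$$\gamma(\mathcal D)\ge M^{\delta-1}-2M^{-1-2\delta}>M^{c_0-1},$$

a contradiction. Taking a maximal pairwise far family, we cover the served vectors by at most $M^{3\delta}\le2^r$ sets of the form

$$\{z:\|\Gamma(z-\tilde z)\|^2<44\delta\bar r\}.\tag{13}$$

*Each cluster has small measure.* By (11), $\|\Gamma\|_F^2\ge r/2$. Since $\|\Gamma\|_{\rm op}\le1$, the number $k$ of singular values that are at least $1/2$ satisfies $k\ge r/3$. The projection of (13) onto the corresponding right singular subspace lies in a ball of squared radius $176\delta\bar r\le528\delta k$.

Bounding the Gaussian density by its maximum shows that a ball of radius $R$ in $\mathbb R^k$ has measure at most $(eR^2/k)^{k/2}$. So (13) has measure at most $(1500\delta)^{r/6}\le16^{-r}$. The served vectors therefore have measure at most $2^r16^{-r}=8^{-r}$. □
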